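# When Can Contagion Reverse a Causal Effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an intervention raises the outcome of every unit when the outcomes of all other units are held fixed. Can treating more units lower the average outcome? In homogeneous linear models of contagion it cannot. We answer the question for Markov random fields on arbitrary networks, with interactions of any order, sign, and strength. Reversals occur, but they obey a universal inequality: for a common treatment effect without spillover, treated units at a higher treatment probability do at least as well on average as untreated units at a lower one. This is the only restriction, because every pair of continuous response curves satisfying it is a limit of pairwise models. We find the largest possible reversal exactly. It is 8.6 percentage points for an intervention that doubles the odds of a binary outcome. For binary outcomes on networks with growing degrees, we also find the exact strength of contagion at which reversals begin. Finally, we obtain finite-sample guarantees for a universal rollout from one experiment on an unobserved network.

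*Keywords:* Auto-Logistic Model, Chain Graph, Displacement, Interference, Saturation Design

## 1 Introduction

An intervention that benefits each unit need not benefit a connected population. For example, an agency may offer job-search assistance ($X\in\{0,1\}$) to increase employment ($Y\in\{0,1\}$). An assisted job seeker is more likely to be hired. Her success makes it harder for her competitors to be hired, which makes it easier for their competitors, and so on. Displacement of this kind can be substantial (Crépon et al., 2013). The agency would like to know whether expanding the program can reduce employment, and by how much.

Markov random fields are a standard model for outcomes that affect each other (Lauritzen and Richardson, 2002; Ogburn et al., 2020; Tchetgen Tchetgen et al., 2021). There are methods for estimating causal effects in these and other models of interference (e.g., Hudgens and Halloran, 2008; Li and Wager, 2022; Bhattacharya and Sen, 2024; Menzel, 2025). Much less is known about which causal effects contagion can produce.

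### 1.1 Contributions

Let $Y(x)$ be the vector of potential outcomes under $x\in\{0,1\}^N$, and treat units independently with probability $\pi$. The untreated, treated, and overall response curves are
$$
V_z(\pi):=\frac1N\sum_{i=1}^N \mathbb E\,[Y_i(x_i=z;X_{-i})]\quad(z=0,1),\qquad V(\pi):=(1-\pi)V_0(\pi)+\pi V_1(\pi).
$$
The ego effect is $\tau_E:=V_1-V_0$, and the total causal effect is
$$
\tau_T(\pi):=\frac1N\sum_{i=1}^N\sum_{j=1}^N\mathbb E\,[Y_j(x_i=1;X_{-i})-Y_j(x_i=0;X_{-i})].
$$
Differentiating the Bernoulli probabilities gives $\tau_T=dV/d\pi$ (Hu et al., 2022). We call $V(\pi)-V(\pi')$ a *reversal* if it is positive and $\pi<\pi'$.

Bhadra and Schweinberger (2025) derive $\tau_T$ under linear conditional expectations. For common weights and low-rank networks, they conclude that contagion can neither cancel $\tau_T$ nor change its sign. The sign is also preserved when all interactions are attractive, by the inequality of Fortuin et al. (1971). Leung (2024) studies a different sign problem, namely whether exposure contrasts inherit the sign of unit-level effects. We know of no earlier bound on reversals under general contagion.

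Our results are as follows:

1. We bound reversals in every Markov random field on every network (Theorem 1).
2. We show that the bounds are sharp. They characterize the attainable response curves and give the largest reversal for each effect size (Theorem 2).
3. For binary outcomes, we determine which networks and which strengths of contagion exclude reversals (Proposition 1 and Theorem 3).
4. We show what one experiment guarantees about treating everyone when neither the network nor the form of contagion is known (Proposition 2).

### 1.2 Notation

The network $Z$ is a fixed symmetric binary matrix with zero diagonal and degrees $N_i$. Random networks are covered by conditioning. Whenever there is spillover, we assume $N_i\ge1$ and write $W_{i,j}:=Z_{i,j}/N_i$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We write $\sigma(h):=1/(1+e^{-h})$ and denote Kullback–Leibler divergence by KL. All effects are defined at finite $N$, so our bounds pass to limits as $N\to\infty$.

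## 2 Sharp Bounds on Reversals of Causal Effects

We work under two conditions.

**Condition 1.** The assignments $X_1,\dots,X_N$ are independent Bernoulli($\pi$) variables, independent of the potential outcomes.

**Condition 2.** There is a probability measure $\nu$ on $\mathbb R^N$, with finite exponential moments, such that $Y(x)$ has law
$$
P_x(dy)\ \propto\ \exp\Big(\sum_{i=1}^N\big(\beta x_i+\gamma (Wx)_i\big)\,y_i\Big)\,\nu(dy).
$$

Here $\beta$ is the main effect and $\gamma$ is the effect of spillover. Unless stated otherwise, $\beta>0$ and $\gamma\ge0$.

Contagion and baseline heterogeneity enter through $\nu$, whose dependence structure is unrestricted. For binary outcomes, Condition 2 says that interventions add $\beta x_i+\gamma(Wx)_i$ to the log odds of $Y_i$ given $Y_{-i}$, however those odds depend on $Y_{-i}$. It covers the Gaussian fields used by Bhadra and Schweinberger (2025), and the auto-logistic model (Besag, 1974)
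$$
P_x(Y_i=1\mid Y_{-i}=y_{-i})=\sigma\Big(\alpha_i+\beta x_i+\gamma (Wx)_i+\delta\, c_N\sum_{j=1}^N Z_{i,j}\,y_j\Big), \tag{1}
$$
where $\delta$ is the effect of contagion and $c_N>0$ is a scaling constant.

To state the bounds, let
$$
\tau_S(\pi):=\frac1N\sum_{i,j}W_{j,i}\,\mathbb E\,[Y_j(x_i=1;X_{-i})-Y_j(x_i=0;X_{-i})]
$$
be the average effect of treating one neighbor. Put $\tau_*:=(\beta\tau_E+\gamma\tau_S)/(\beta+\gamma)$ and $r_i:=\beta+\gamma\sum_jW_{j,i}$. Define
$$
\Lambda(r):=\max_{0\le p\le1}\big\{\log(1+p(e^r-1))-pr\big\}=\log\frac{e^r-1}{r}-1+\frac r{e^r-1}.
$$
This is the logarithm of Specht's (1960) ratio, and $\Lambda(r)\le r^2/8$ by Hoeffding's (1963) lemma.

**Theorem 1.** *Let Conditions 1 and 2 hold, and let $0\le\pi<\pi'\le1$.*

1. *We have*
$$V(\pi)-V(\pi')\le\pi\,\tau_*(\pi)+(1-\pi')\,\tau_*(\pi').$$
*In particular, $V(0)\le V(1)$. If $\gamma=0$, the inequality reads*
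$$V_0(\pi)\le V_1(\pi'). \tag{2}$$
2. *If the outcomes lie in $[0,1]$, then*
$$V(\pi)-V(\pi')\le\frac1{N(\beta+\gamma)}\sum_{i=1}^N\Lambda(r_i).$$
*If $\gamma=0$, the right-hand side is*
$$R(\beta):=\frac1\beta\log\frac{e^\beta-1}{\beta}-\frac1\beta+\frac1{e^\beta-1}\ \le\ \frac\beta8 .$$

The bound $R(\beta)$ does not depend on the population size, the network, or the contagion. In the terminology of Hudgens and Halloran (2008), inequality (2) says that the sum of the direct and indirect effects keeps its sign, even when the overall effect does not.

Part 1 rests on the monotonicity of gradients of convex functions (Rockafellar, 1966). Part 2 also accounts for the information that the outcomes carry about the assignments. The proof allows unit-dependent weights $\beta_i,\gamma_i\ge0$, in which case it bounds reversals of the average outcome weighted by $\beta_i+\gamma_i$.

Both parts are sharp already for pairwise contagion with a single coefficient.

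**Theorem 2.** *Fix any $\delta<0$, and consider model (1) with $c_N=1$ and $\gamma=0$.*

1. *Let $a,b:[0,1]\to[0,1]$ be continuous. The pair $(a,b)$ is a uniform limit of response curves $(V_0,V_1)$, as the network, the intercepts, and $\beta>0$ vary, if and only if*
$$a(\pi)\le b(\pi')\quad\text{for all }\pi\le\pi'.$$
2. *For each fixed $\beta>0$, the supremum of $V(\pi)-V(\pi')$ over networks, intercepts, and $\pi<\pi'$ is $R(\beta)$.*

Thus every beneficial effect size admits a negative total causal effect. Disjoint copies of an example have the same response curves, so reversals persist as $N\to\infty$, even with bounded degrees. Part 1 lets $\beta$ vary; we do not characterize all curves attainable at a fixed $\beta$.

The proof shows how reversals arise. A small set of rival influencers gives the population several collective states. Raising $\pi$ favors the state that gains the most probability from treatment, and this can be a state with fewer positive outcomes but more undecided units.

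## 3 Examples

We now determine when model (1) excludes reversals altogether.

### 3.1 Contagion Within Households and Small Neighborhoods

Call $Z$ a *household network* if each of its components is complete.

**Proposition 1.** *Consider model (1) with $c_N=1$ and unit-dependent weights $\beta_i,\gamma_i\ge0$, on a network with maximum degree $\Delta$.*

1. *We have $\tau_T(\pi)\ge0$ for all $\pi$ if $\delta\ge0$, if $\Delta\tanh(|\delta|/4)\le1$, or if $Z$ is a household network.*
2. *If $\delta<0$ and $\Delta\tanh(|\delta|/4)>1$, then $\tau_T<0$ on the star with $\Delta$ leaves for suitable intercepts and weights.*
3. *Every network that is not a household network admits a reversal for suitable $\delta$ and intercepts, with a common $\beta>0$ and $\gamma=0$.*

Household networks are therefore the only networks that preserve the sign at every strength of contagion.

### 3.2 Unrestricted Contagion

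We next use the spectral scaling of Bhadra and Schweinberger (2025). Since the largest slope of $\sigma$ is $1/4$, its counterpart for binary outcomes is $c_N=4/\|Z\|$. We need no low-rank structure.

**Condition 3.** The degrees satisfy $N^{-1}\sum_{i=1}^N1/N_i\to0$ as $N\to\infty$.

**Theorem 3.** *Consider model (1) with $c_N=4/\|Z\|$ and fixed $\beta>0$, $\gamma\ge0$, and $\delta$.*

1. *Let $|\delta|\le1$, let Condition 3 hold, and let the intercepts be arbitrary. Then $V(\pi')\ge V(\pi)-o(1)$ for all fixed $0\le\pi<\pi'\le1$. If $\pi>0$, then*
$$
\frac1{\pi'-\pi}\int_\pi^{\pi'}\tau_T(t)\,dt\ \ge\ \frac{1-|\delta|}{1+|\delta|}\cdot\frac{\tau_E(\pi)^2}{\tanh(\beta/2)}-o(1).
$$
2. *If $\delta<-1$, there are networks satisfying Condition 3, intercepts, and $\pi'>0$ such that $\limsup_{N\to\infty}\,(V(\pi')-V(0))<0$.*

Proposition 1 covers all $\delta\ge0$. Hence, when degrees grow, non-vanishing reversals are possible exactly when $\delta<-1$, whatever the values of $\beta$ and $\gamma$. For $|\delta|<1$, contagion cannot cancel a non-vanishing ego effect either.

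Part 1 does not follow from uniqueness of the equilibrium alone. It uses an inequality for the logistic function (Lemma 2).

## 4 Statistical Implications of Reversals

### 4.1 Model-Based Inference

A linear model with common weights forces $\tau_T$ to have the sign of $\beta+\gamma$, so it cannot represent the reversals in Theorems 2 and 3. Conversely, a negative $\tau_T$ at the experimental treatment probability does not show that treating everyone is worse than treating no one, because $V(1)\ge V(0)$.

Inequality (2) can be checked without network data by randomizing $\pi$ across comparable populations. A violation rejects every model satisfying Condition 2 with $\beta>0$ and $\gamma=0$. By Theorem 2.1, the two curves yield no further restriction when $\beta$ is unknown.

### 4.2 Design-Based Inference

Consider one experiment with $\pi\in(0,1)$, and let
$$D:=\sum_{i=1}^N(X_i-\pi)\big(Y_i-\tfrac12\big).$$
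Then $D/(N\pi(1-\pi))$ is a Horvitz–Thompson estimator of $\tau_E$. Let $n_0$ be the number of untreated units and $\bar Y_0$ their mean outcome. Let $\bar Y^*$ be the mean outcome in an independent realization of the population with everyone treated.

**Proposition 2.** *Let Conditions 1 and 2 hold with $\gamma=0$, any $\beta\in\mathbb R$, and outcomes in $[0,1]$. For every $\ell>0$, the following implication holds with probability at least $1-2e^{-\ell}$: if $D\ge\sqrt{N\ell}/2$ and $n_0\ge1$, then*
$$V(1)\ge V(0)\qquad\text{and}\qquad \bar Y^*\ \ge\ \bar Y_0-\frac{3\sqrt{N\ell}}{2\,n_0}.$$

The guarantee requires neither network data nor weak dependence. Choi (2017) and Johari et al. (2024) obtain related guarantees from monotonicity assumptions, whereas here treating one unit may harm others.

The untreated mean is the best benchmark that the two group means provide. Indeed, Theorem 2.1 allows $V_0$ to be constant while $V_1$ descends to $V_0$ at $\pi=1$.

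## 5 Numerical Illustrations

The largest reversals, in percentage points, are as follows.

| Odds ratio $e^\beta$ | 1.25 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $100\,R(\beta)$ | 2.8 | 5.1 | 8.6 | 13.5 | 19.4 | 26.9 |

Condition 3 cannot be dropped from Theorem 3.1. Take disjoint stars with four leaves, so that $c_N=2$. Let $\gamma=0$ and $\delta=-(\log7)/2\approx-0.973$. Give the leaves intercept $\log6$ and the centers intercept $-\beta/2$, and let $\beta\to\infty$.

Starting from no treatment, treating a center changes the expected sum of outcomes by $1+4(6/13-6/7)=-53/91$. Treating a leaf changes it by $13/91$. Thus $\tau_T(0)\to-1/455$, although $|\delta|<1$.

## Supplementary Materials

The supplement below contains all proofs, followed by three auxiliary lemmas.

---

# Supplement

## S1 Proof of Theorem 1

Let $B:=\beta I+\gamma W$ and $T:=B^\top Y$, so that $P_x$ has density $\exp(x^\top T-\psi(x))$ with respect to $\nu$. Define
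$$
t_{i,z}(\pi):=\mathbb E\,[T_i(x_i=z;X_{-i})],\qquad e_i:=t_{i,1}-t_{i,0},\qquad \Psi(\pi):=\mathbb E\,\psi(X).
$$
The expectation of $\sum_iT_i$ is
$$U(\pi):=\sum_i\big(t_{i,0}(\pi)+\pi e_i(\pi)\big)=\sum_i\big(t_{i,1}(\pi)-(1-\pi)e_i(\pi)\big).$$
Since $B\mathbf 1=(\beta+\gamma)\mathbf 1$,
$$U=N(\beta+\gamma)V,\qquad \sum_ie_i=N(\beta+\gamma)\tau_*. \tag{S1}$$
Apart from (S1), we use only that $B$ has nonnegative entries.

Put $\eta:=\pi'-\pi$ and $g:=(\Psi(\pi')-\Psi(\pi))/\eta$. Let the pairs $(X_i,X_i')$ be independent, with values $(1,1)$, $(0,1)$, $(0,0)$ having probabilities $\pi$, $\eta$, $1-\pi'$.

*Proof of Theorem 1.1.* We have $\mathrm{KL}(P_x\|P_{x'})=\psi(x')-\psi(x)-(x'-x)^\top\mathbb E_xT$. Averaging over the coupling gives
$$
\mathbb E\,\mathrm{KL}(P_X\|P_{X'})=\eta\Big(g-\sum_it_{i,0}(\pi)\Big),\qquad
\mathbb E\,\mathrm{KL}(P_{X'}\|P_X)=\eta\Big(\sum_it_{i,1}(\pi')-g\Big). \tag{S2}
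$$
Both quantities are nonnegative, so $\sum_it_{i,0}(\pi)\le\sum_it_{i,1}(\pi')$. By (S1), this is the claim.

*Proof of Theorem 1.2.* Part 1 settles the case $\eta=1$, so assume $\eta<1$. We bound the divergences in (S2) from below.

Given $(X,X')$, draw $Y$ from $P_X$. Write $\mathcal I$ for mutual information and $\mathcal H$ for entropy. The conditional law of $Y$ given $X'$ minimizes $Q\mapsto\mathbb E[\mathrm{KL}(P_X\|Q)\mid X']$. Therefore
$$\mathbb E\,\mathrm{KL}(P_X\|P_{X'})\ \ge\ \mathcal I(X;Y\mid X')\ \ge\ \sum_i\mathcal I(X_i;T_i\mid X_i'). \tag{S3}$$
The second inequality holds because $\mathcal H(X\mid X')=\sum_i\mathcal H(X_i\mid X_i')$, while $\mathcal H(X\mid X',Y)\le\sum_i\mathcal H(X_i\mid X_i',T_i)$.

Fix $i$, and let $Q_z$ be the law of $T_i(x_i=z;X_{-i})$. For $w\ge0$, put
$$\phi(w):=\min_Q\{\eta\,\mathrm{KL}(Q_0\|Q)+w\,\mathrm{KL}(Q_1\|Q)\}.$$
The minimum is attained at $(\eta Q_0+wQ_1)/(\eta+w)$. Since $X_i'=0$ forces $X_i=0$, we have $\mathcal I(X_i;T_i\mid X_i')=\phi(\pi)$.

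The function $\phi$ is a minimum of affine functions, hence concave, and $\phi(0)=0$. As $\pi\le1-\eta$, it follows that
$$\phi(\pi)\ge\frac{\pi}{1-\eta}\,\phi(1-\eta)\ge\frac{\pi\eta}{1-\eta}\,\mathrm{KL}(Q_0\|\bar Q),\qquad \bar Q:=\eta Q_0+(1-\eta)Q_1. \tag{S4}$$

Any random variable $\xi\in[0,r]$ satisfies $\log\mathbb E\,e^{\pm(\xi-\mathbb E\xi)}\le\Lambda(r)$. To see this, bound the exponential by its chord on $[0,r]$, and apply the result to $\xi$ and $r-\xi$. Since $T_i\in[0,r_i]$, the variational formula for KL gives
$$\mathrm{KL}(Q_0\|\bar Q)\ge-\mathbb E_{Q_0}T_i-\log\mathbb E_{\bar Q}\,e^{-T_i}\ge(1-\eta)\,e_i(\pi)-\Lambda(r_i). \tag{S5}$$
Combining (S2)–(S5) yields
$$g\ \ge\ U(\pi)-\frac{\pi}{1-\eta}\sum_i\Lambda(r_i).$$

Now draw $Y$ from $P_{X'}$ and condition on $X$ instead. The same steps apply with the labels $0$ and $1$ exchanged, with weight $1-\pi'$ in place of $\pi$, and with $e^{T_i}$ in (S5). They give
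$$\mathbb E\,\mathrm{KL}(P_{X'}\|P_X)\ge\frac{(1-\pi')\eta}{1-\eta}\sum_i\big((1-\eta)e_i(\pi')-\Lambda(r_i)\big).$$
By (S2),
$$g\ \le\ U(\pi')+\frac{1-\pi'}{1-\eta}\sum_i\Lambda(r_i).$$
Since $\pi+(1-\pi')=1-\eta$, the two bounds on $g$ imply $U(\pi)-U(\pi')\le\sum_i\Lambda(r_i)$. Equation (S1) completes the proof. ∎

## S2 Proof of Theorem 2

Both constructions use Lemma 1 and its notation.

*Proof of Theorem 2.1.* Necessity follows from (2) and continuity.

For sufficiency, let $g(\pi):=\max_{t\le\pi}a(t)$. This function is continuous and nondecreasing, and $a\le g\le b$. Fix $\varepsilon\in(0,1/3)$ and replace $a,g,b$ by
$$(1-3\varepsilon)a+\varepsilon\pi,\qquad(1-3\varepsilon)g+\varepsilon\pi+\varepsilon,\qquad(1-3\varepsilon)b+\varepsilon\pi+2\varepsilon .$$
Each function changes by at most $3\varepsilon$. Now $0\le a<g<b\le1$, and $g$ is strictly increasing.

Choose $K\ge2$ so that $a$ and $b$ vary by less than $\varepsilon$ on intervals of length $2/K$. Put $\pi_k:=k/K$, and define $t_k\in(0,1)$ by
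$$a(\pi_k)+(1-t_k)\big(b(\pi_k)-a(\pi_k)\big)=g(\pi_k).$$
For $j=1,\dots,L$, let $h_{j,k}$ be a multiple of $\delta$ nearest to
$$
\begin{cases}\beta&\text{if } j/L\le a(\pi_k),\\ -\beta t_k&\text{if } a(\pi_k)<j/L\le b(\pi_k),\\ -2\beta&\text{otherwise.}\end{cases}
$$
As $\beta\to\infty$, uniformly in $j$ and $L$,
$$\sigma(h_{j,k})\to\mathbb I\big(j/L\le a(\pi_k)\big),\qquad\sigma(h_{j,k}+\beta)\to\mathbb I\big(j/L\le b(\pi_k)\big). \tag{S6}$$
The summands defining $g_k$ in Lemma 1 tend to $1$, $1-t_k$, and $0$ in the three cases. Hence $g_k\to g(\pi_k)$ as $\beta,L\to\infty$. Fix $\beta$ and $L\ge1/\varepsilon$ so large that $g_1<\dots<g_K$ and the errors in (S6) are below $\varepsilon$.

Apply Lemma 1. With probability $1-o(1)$, uniformly in $\pi$, the selected state $k$ satisfies $|\pi_k-\pi|\le2/K$. If $|j/L-a(\pi)|>\varepsilon$, an untreated follower of type $j$ therefore has expected outcome within $\varepsilon+o(1)$ of $\mathbb I(j/L\le a(\pi))$. The remaining followers and the influencers make up a fraction $O(\varepsilon)+o(1)$ of the population. Thus $\sup_\pi|V_0-a|\le O(\varepsilon)+o(1)$. The same argument applies to $V_1$ and $b$, and $\varepsilon$ is arbitrary.

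*Proof of Theorem 2.2.* Theorem 1.2 gives the upper bound.

Let $p\in(0,1)$ attain the maximum defining $\Lambda(\beta)$, so that
$$\beta^{-1}\log\big(1+p(e^\beta-1)\big)=p+R(\beta)<1.$$
Fix a rational $q\in(0,p+R(\beta))$, an integer $r\ge1$, and $\pi_1\in(0,1/2)$. Take $K=2$ and $h_{j,2}:=\operatorname{logit}p$. Let $h_{j,1}:=\operatorname{logit}p+r|\delta|$ for a fraction $q$ of the types, and $h_{j,1}:=\operatorname{logit}p-r|\delta|$ for the others.

Then $g_2=p+R(\beta)$. As $r\to\infty$, both $g_1$ and $L^{-1}\sum_j\sigma(h_{j,1})$ tend to $q$. For large $r$, Lemma 1 therefore applies and gives
$$V(0)\to L^{-1}\sum_j\sigma(h_{j,1}),\qquad V(2\pi_1)\le p+2\pi_1+o(1).$$
Let $r\to\infty$, $\pi_1\downarrow0$, and $q\uparrow p+R(\beta)$. ∎

## S3 Proof of Proposition 1

Let $\theta_i:=\alpha_i+\beta_ix_i+\gamma_i(Wx)_i$ and $S:=\sum_iY_i$. Put
$$G_i:=\mathbb E[S\mid Y_i=1]-\mathbb E[S\mid Y_i=0].$$
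Neither conditional expectation depends on $\theta_i$. Changing $\theta_i$ therefore changes $\mathbb ES$ by $G_i$ times the change in $\mathbb P(Y_i=1)$. For part 1, it suffices to show that $G_i\ge0$ for all $i$ and $\theta$.

*Proof of Proposition 1.1.* In the first two cases we use induction on $N$, with a vertex-deletion recursion as in Weitz (2006). For $N=1$, we have $G_1=1$.

In general, $G_i-1$ is the change in the expected sum on the network without $i$ when $\delta$ is added to $\theta_j$ for every neighbor $j$ of $i$. Make these additions one at a time. Each shifts the marginal log odds of $Y_j$ by $\delta$. It thus changes $\mathbb P(Y_j=1)$ in the direction of $\delta$, by at most $\tanh(|\delta|/4)$.

If $\delta\ge0$, induction gives $G_i\ge1$. If $\delta<0$ and $\Delta\tanh(|\delta|/4)\le1$, the induction hypothesis $G_j\in[0,1]$ gives
$$0\le1-\Delta\tanh(|\delta|/4)\le G_i\le1.$$

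For a household network, it suffices to consider one component. Its interaction term depends only on $S$. The odds of $Y_i=1$ given $S=k$ are therefore $e^{\theta_i}E_{k-1}/E_k$, where $E_k$ is the $k$th elementary symmetric polynomial in $(e^{\theta_j})_{j\ne i}$. By Newton's inequalities, these odds are nondecreasing in $k$; see also Efron (1965). Hence
$$\operatorname{Var}(Y_i)\,G_i=\operatorname{Cov}\big(\mathbb E[Y_i\mid S],S\big)\ge0.$$

*Proof of Proposition 1.2.* Give the leaves intercept $|\delta|/2$. Let the center have $\beta_i>0$, and set all other weights to zero. The center then has $G_i=1-\Delta\tanh(|\delta|/4)<0$, so $\tau_T<0$.

*Proof of Proposition 1.3.* The network contains an induced path $1,2,3$. Send the intercepts of all other units to $-\infty$. Put $\alpha_1=\alpha_3=M$ and $\alpha_2=2M-\beta/2$. Let $\delta\to-\infty$ and then $M\to\infty$.

Only the configurations $(1,0,1)$ and $(0,1,0)$ survive, and the first has probability $\sigma(\beta/2+\beta(x_1+x_3-x_2))$. Thus
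$$N\tau_T(0)\to2\sigma(3\beta/2)+\sigma(-\beta/2)-3\sigma(\beta/2).$$
The right-hand side tends to $-1$ as $\beta\to\infty$. Hence $\tau_T(0)<0$ for some finite parameters. ∎

## S4 Proof of Theorem 3

Write $J:=\delta c_NZ$ and $s:=\tanh(\beta/2)$, and let
$$d(h):=\sigma(h+\beta)-\sigma(h),\qquad f_\pi(h):=\sigma(h)+\pi\,d(h).$$

*Proof of Theorem 3.1.* By a *model of level* $\zeta_0\in\mathbb R$ we mean model (1) with the spillover term replaced by $\zeta_i(X)$, where $\mathbb E\|\zeta(X)-\zeta_0\mathbf 1\|^2=o(N)$. The actual model at treatment probability $\pi$ has level $\gamma\pi$, because
$$\mathbb E\|WX-\pi\mathbf 1\|^2=\pi(1-\pi)\sum_i1/N_i=o(N).$$

Consider two models of the same level, with treatment probabilities $\pi<\tilde\pi$ and independent outcomes $Y$ and $\tilde Y$. Put $\eta:=\tilde\pi-\pi$. Define $h,q$ and $\tilde h,\tilde q$ as in Lemma 3, and let $v:=\tilde q-q$. Summing Lemma 2 over the units gives
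$$\eta s\,\mathbf 1^\top v\ \ge\ \|v\|^2-\|\tilde h-h\|^2/16.$$
Since $f_{\tilde\pi}$ is $1/4$-Lipschitz, we also have
$$\eta\,\|d(h)\|\le\|v\|+\|\tilde h-h\|/4.$$

By Lemma 3, $\tilde h-h=J(\tilde Y-Y)$ differs from $Jv$ by a vector of expected squared norm $o(N)$. Moreover, $\|Jv\|\le4|\delta|\,\|v\|$ and $\|v\|\le\sqrt N$. Consequently,
$$\eta s\,\mathbb E\,\mathbf 1^\top v\ge(1-\delta^2)\,\mathbb E\|v\|^2-o(N),\qquad\eta^2\,\mathbb E\|d(h)\|^2\le(1+|\delta|)^2\,\mathbb E\|v\|^2+o(N).$$
Lemma 3 and the Cauchy–Schwarz inequality now give
$$\frac1N\,\mathbb E\,\mathbf 1^\top(\tilde Y-Y)\ \ge\ \frac\eta s\cdot\frac{1-|\delta|}{1+|\delta|}\Big(\frac1N\sum_i\mathbb E\,d(h_i)\Big)^2-o(1). \tag{S7}$$

Fix $\tilde\pi\in(\pi,\pi')$, and pass through four models:

1. the actual model at $\pi$;
2. the model at $\tilde\pi$ with $\zeta_i\equiv\gamma\pi$;
3. the model at $\tilde\pi$ with $\zeta_i\equiv\gamma\pi'$;
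4. the actual model at $\pi'$.

Inequality (S7) applies to the first and last steps. The middle step raises all intercepts equally. This cannot lower $\mathbb E\,\mathbf 1^\top Y$, because the derivative is $\mathbb E\operatorname{Var}(\mathbf 1^\top Y\mid X)$.

Thus $V(\pi')-V(\pi)$ is at least the right-hand side of (S7), which proves the first claim. For the second, use Lemma 3.2 and let $\tilde\pi\uparrow\pi'$ after $N\to\infty$.

*Proof of Theorem 3.2.* We construct a block model with two symmetric states in which treatment selects the state with fewer positive outcomes.

*The network.* Choose $\varepsilon\in(0,1)$ with $\varepsilon/\tanh\varepsilon<|\delta|$. Consider the analytic functions
$$\varphi_1(u):=u\tanh u,\qquad\varphi_2(u):=\tanh u,\qquad\varphi_3(u):=2\operatorname{artanh}(s\tanh u)+\gamma\tanh u.$$
The first is even, and the other two are odd and not proportional. They are therefore linearly independent on $(0,\varepsilon)$. Hence there are at most three points $u_k\in(0,\varepsilon)$ and numbers $a_k\ne0$, with $\sum_k|a_k|=1$, such that
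$$\sum_ka_k\varphi_1(u_k)=0,\qquad\sum_ka_k\varphi_2(u_k)<0,\qquad\sum_ka_k\varphi_3(u_k)>0. \tag{S8}$$
Let $e_k$ be the sign of $a_k$, and let $\sum_\pm$ denote sums over $e_k=\pm1$. By (S8), we can define $\kappa>0$ through
$$1/\kappa=\sum\nolimits_+|a_k|\varphi_1(u_k)=\sum\nolimits_-|a_k|\varphi_1(u_k).$$

Form a core of $n$ units, with $|a_k|n+O(1)$ units in community $k$. Connect units in communities $k$ and $l$ independently with probability $u_ku_l\,\mathbb I(e_k\ne e_l)$. With probability tending to one, all degrees are of order $n$ and the adjacency matrix is within $o(n)$ of its expectation in spectral norm. Fix such realizations. Their spectral norm is at most $(n/\kappa)\,\varepsilon/\tanh\varepsilon+o(n)$.

Add a disjoint clique of $\lceil|\delta|n/\kappa\rceil$ units with intercepts $-n$. Their expected outcomes are $o(1)$. Condition 3 holds, and the clique determines $\|Z\|$, so
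$$\delta c_N/4=-(\kappa+o(1))/n.$$

Give the core units intercepts $\alpha_i:=-\delta c_NN_i/2$. With $\xi_i:=2y_i-1$, the log weight of an untreated core configuration is $(\delta c_N/4)\sum_{i<j}Z_{i,j}\xi_i\xi_j$, up to a constant. By symmetry, the expected mean outcome of the core at $\pi=0$ is exactly $1/2$.

*The variational problem.* Write the mean outcome in community $k$ as $p_k=(1+e_km_k)/2$, and put $A_\pm:=\sum_\pm|a_k|u_km_k$. Fix $\pi\in(0,1)$. With probability tending to one over $X$, the log weight of a core configuration is
$$n\kappa A_+A_-+\beta X^\top y+\gamma\pi\mathbf 1^\top y+o(n),$$
up to a constant and uniformly in $y$.

Group the configurations by the numbers of positive outcomes among the treated and untreated units of each community. There are polynomially many groups. Stirling's formula therefore shows that $m$ concentrates on the maximizers of
$$\Phi_\pi(m):=\kappa A_+A_-+\sum_k|a_k|\big(H_\pi(p_k)+\gamma\pi p_k\big),$$
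where $H$ is the binary entropy and
$$H_\pi(p):=\max\big\{\pi(H(p^1)+\beta p^1)+(1-\pi)H(p^0):\ \pi p^1+(1-\pi)p^0=p\big\}.$$
As $\pi\downarrow0$, $H_\pi\to H$ uniformly. Expanding $H(p^0)$ around $p$ and maximizing over $p^1$ gives, uniformly on compact subsets of $(0,1)$,
$$H_\pi(p)=H(p)+\pi\log\big(1+p(e^\beta-1)\big)+O(\pi^2). \tag{S9}$$

*The two states.* Maximizers of $\Phi_0$ are interior and satisfy $m_k=\tanh(\kappa u_kA_{-e_k})$. Thus $A_\pm=F_\pm(A_\mp)$, where
$$F_\pm(A):=\sum\nolimits_\pm|a_k|u_k\tanh(\kappa u_kA).$$
The map $F_+\circ F_-$ is odd and strictly concave on $(0,\infty)$, and it fixes $1/\kappa$. The only stationary points are therefore $0$ and $\pm m^*$, where $m_k^*:=\tanh u_k$. By strict convexity of artanh on $(0,1)$,
$$\Phi_0(m^*)-\Phi_0(0)=\sum_k|a_k|\Big(\tfrac12u_km_k^*-\int_0^{m_k^*}\operatorname{artanh}t\,dt\Big)>0.$$
Hence the maximizers of $\Phi_\pi$ approach $\{m^*,-m^*\}$ as $\pi\downarrow0$.

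*Selection.* The function $\Phi_0$ is even. By (S8) and (S9), as $(m,\pi)\to(m^*,0)$,
$$\frac{\Phi_\pi(m)-\Phi_\pi(-m)}{\pi}\to\sum_ka_k\varphi_3(u_k)>0.$$
So all maximizers approach $m^*$. There the mean outcome of the core is $\frac12+\frac12\sum_ka_k\varphi_2(u_k)<\frac12$. The core is a non-vanishing fraction of the population, so every sufficiently small fixed $\pi'>0$ has the required property. ∎

## S5 Proof of Proposition 2

Put $\beta_0:=\sqrt{\ell/N}$.

*Case $\beta\le\beta_0$.* We show that $D\ge\sqrt{N\ell}/2$ has probability at most $e^{-\ell}$.

Let $Y^\circ$ be independent of $X$, with law proportional to $\exp(\beta\pi\mathbf 1^\top y)\,\nu(dy)$. Let $C_x$ be the cumulant generating function of $D(x,Y^\circ)$. The law $P_x$ is the law of $Y^\circ$ tilted by $\exp(\beta D(x,y))$. For $\lambda>0$, convexity of $C_x$ gives
$$
\log\mathbb E[e^{\lambda D}\mid X=x]=C_x(\beta+\lambda)-C_x(\beta)\le C_x(\beta_0+\lambda)-C_x(\beta_0)\le C_x(\beta_0+\lambda)-\beta_0C_x'(0).
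$$
Averaging over $X$ and applying Hoeffding's lemma given $Y^\circ$,
$$
\mathbb E\,e^{\lambda D}\le\mathbb E\exp\Big(\sum_i(X_i-\pi)\big[\lambda(Y_i^\circ-\tfrac12)+\beta_0(Y_i^\circ-\mathbb EY_i^\circ)\big]\Big)\le e^{N(\lambda/2+\beta_0)^2/8}.
$$
With $\lambda=6\beta_0$, Markov's inequality yields $\mathbb P(D\ge\sqrt{N\ell}/2)\le e^{2\ell-3\ell}$.

*Case $\beta>\beta_0$.* Theorem 1 gives $V(1)\ge V(0)$. Let $Y^*\sim P_{\mathbf 1}$ be independent of $(X,Y)$. Then
$$\mathbb E\Big[\exp\Big(\beta\sum_{i:X_i=0}(Y_i-Y_i^*)\Big)\,\Big|\,X\Big]=e^{\psi(\mathbf 1)-\psi(X)}\,e^{\psi(X)-\psi(\mathbf 1)}=1.$$
Hence $\sum_{i:X_i=0}(Y_i-Y_i^*)\le\ell/\beta\le\sqrt{N\ell}$, except with probability $e^{-\ell}$.

Next, $\sum_i(Y_i^*-\bar Y^*)^2\le N/4$. Hoeffding's inequality given $Y^*$ therefore shows that
$$\sum_{i:X_i=0}(Y_i^*-\bar Y^*)=\sum_i(\pi-X_i)(Y_i^*-\bar Y^*)\le\sqrt{N\ell/8},$$
except with probability $e^{-\ell}$. Adding the two bounds gives $n_0(\bar Y_0-\bar Y^*)\le\frac32\sqrt{N\ell}$. ∎

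## S6 Statements and Proofs of Lemmas 1–3

**Lemma 1.** *Fix $\delta<0$, $\beta>0$, and $0=\pi_0<\dots<\pi_K=1$. Let $h_{j,k}$ ($1\le j\le L$, $1\le k\le K$) satisfy $h_{j,k}-h_{j,l}\in\delta\mathbb Z$. Suppose that*
$$g_k:=\frac1L\sum_{j=1}^L\frac1\beta\log\frac{1+e^{h_{j,k}+\beta}}{1+e^{h_{j,k}}}$$
*is strictly increasing in $k$. For all large multiples $n$ of $L$, there is a model (1) with $c_N=1$ and $\gamma=0$, consisting of $n/L$ followers of each type $j$ and $o(n)$ influencers. It has $K$ influencer configurations, called states, with the following properties.*

1. *In state $k$, the followers are independent, and a follower $i$ of type $j$ has log odds $h_{j,k}+\beta x_i$.*
2. *With probability $1-o(1)$, the influencers are in a state $k$ with $\pi\in[\pi_{k-1}-n^{-1/4},\ \pi_k+n^{-1/4}]$. This holds uniformly in $\pi$, even if any one assignment is held fixed.*

*Proof.* Take $K$ groups of $M:=\lceil n^{2/3}\rceil$ influencers, and connect all pairs of influencers in different groups. Give the influencers in group $k$ the intercept $|\delta|M/2+nb_k/M$, with constants $b_k$ chosen below.

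Give a follower of type $j$ the intercept $\alpha_j:=|\delta|+\max_kh_{j,k}$, and connect it to $(\alpha_j-h_{j,k})/|\delta|$ members of group $k$. Assign these connections cyclically, so that each influencer has $O(n/M)$ followers. In state $k$, the influencers in group $k$ have outcome $1$ and all other influencers have outcome $0$. Property 1 follows.

To prove property 2, sum out the followers. Let $u_k$ be the fraction of positive outcomes in group $k$. Up to a constant, the log weight of an influencer configuration is
$$
|\delta|M^2\Big(\frac12\sum_ku_k-\sum_{k<l}u_ku_l\Big)+\rho=\frac{|\delta|M^2}2\big(1-\mathbb E(S-1)^2\big)+\rho.
$$
Here $S$ is a sum of independent Bernoulli($u_k$) variables. The remainder $\rho$ changes by $O(n/M)=o(M)$ when one influencer changes its outcome, uniformly in $x$.

Let $t$ be the Hamming distance from the configuration to the nearest state, and round each $u_k$ to the nearer of $0$ and $1$. If the rounded vector has exactly one entry equal to $1$, then
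$$\mathbb E(S-1)^2\ge\sum_ku_k(1-u_k)\ge\frac t{2M}.$$
Otherwise,
$$\mathbb E(S-1)^2\ge\mathbb P(S\ne1)\ge2^{-K}\ge\frac{2^{-K}\,t}{KM}.$$
For large $n$, the configuration is thus less probable than its nearest state by a factor of at least $e^{cMt}$, where $c>0$ is a constant. The configurations that are not states have total probability at most $K\sum_{t\ge1}(KM)^te^{-cMt}=o(1)$.

By Chebyshev's inequality, with probability $1-o(1)$ over $X$, the log weight of state $k$ is $n\ell_k(\pi)+O(n^{2/3})$ plus a term common to all states, where
$$\ell_k(\pi):=b_k+\frac1L\sum_j\log(1+e^{h_{j,k}})+\beta\pi g_k.$$
Fixing one assignment changes these log weights by $O(1)$.

Choose the $b_k$ so that $\ell_k(\pi_k)=\ell_{k+1}(\pi_k)$ for $k<K$. If $\pi>\pi_k+n^{-1/4}$, state $k+1$ is more probable than state $k$ by a factor of at least $\exp(c'n^{3/4})$, with $c'>0$. If $\pi<\pi_{k-1}-n^{-1/4}$, the same holds for state $k-1$. Property 2 follows. ∎

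**Lemma 2.** *Let $s$, $d$, and $f_\pi$ be as in Section S4. Let $0\le\pi<\tilde\pi\le1$ and $h,\tilde h\in\mathbb R$. Put $\eta:=\tilde\pi-\pi$ and $v:=f_{\tilde\pi}(\tilde h)-f_\pi(h)$. Then*
$$\eta s\,v\ \ge\ v^2-(\tilde h-h)^2/16.$$

*Proof.* We first show that, for all $h\in\mathbb R$ and $\pi\in[0,1]$,
$$\big(2d(h)/s-1\big)^2+\big(4f_\pi'(h)\big)^2\le1. \tag{S10}$$
The left-hand side is convex in $\pi$, and the substitution $h\mapsto-h-\beta$ exchanges the cases $\pi=0$ and $\pi=1$. It therefore suffices to take $\pi=0$.

With $m:=\tanh(h/2)$, we have $4\sigma'(h)=1-m^2$ and $2d(h)/s=(1-m^2)/(1+ms)$. Inequality (S10) becomes
$$(1-m^2)\big((1+ms)^2+1\big)\le2(1+ms).$$
The right-hand side minus the left-hand side is $m^2[2(1+ms)-(1-m^2)s^2]$. This is nonnegative, because $1-m^2\le2(1-|m|)\le2(1+ms)$.

Along the segment from $(\pi,h)$ to $(\tilde\pi,\tilde h)$, parametrized by $[0,1]$, the derivative of $f$ is $\eta d+(\tilde h-h)f'$. By (S10) and Cauchy–Schwarz, it differs from $\eta s/2$ by at most
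$$\sqrt{\eta^2s^2/4+(\tilde h-h)^2/16}.$$
Integration gives the same bound for $|v-\eta s/2|$. Squaring proves the claim. ∎

The last lemma adapts the residual bound of Chatterjee (2007) and the covering argument of Basak and Mukherjee (2017).

**Lemma 3.** *Under the assumptions of Theorem 3.1, consider a model of level $\zeta_0$ at treatment probability $\pi$. Put $h:=\alpha+\zeta_0\mathbf 1+JY$ and $q_i:=f_\pi(h_i)$.*

1. *We have $\mathbb E\|J(Y-q)\|^2=o(N)$ and $\mathbb E|\mathbf 1^\top(Y-q)|=o(N)$.*
2. *If $0<\pi<1$, then $\tau_E(\pi)=N^{-1}\sum_i\mathbb E\,d(h_i)+o(1)$.*

*Proof.* The mean degree $\bar N$ tends to infinity by Condition 3, and $\|Z\|\ge\bar N$. Hence $\|J\|\le4$ and $\|J\|_F^2\le16N/\bar N=o(N)$.

Let $p_i:=\mathbb P(Y_i=1\mid X,Y_{-i})$ and $\bar p_i:=\sigma(h_i+\beta X_i)=q_i+(X_i-\pi)d(h_i)$. We prove the bounds in part 1 for each term of
$$Y-q=(Y-p)+(p-\bar p)+(\bar p-q).$$

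*First term.* Changing $Y_i$ changes $p_j$ by at most $|J_{i,j}|/4$. Conditioning on $(X,Y_{-i})$ therefore gives, for $i\ne j$,
$$\big|\mathbb E(Y_i-p_i)(Y_j-p_j)\big|\le|J_{i,j}|/16.$$
All entries of $J$ have the same sign, so the second-moment matrix of $Y-p$ has norm at most $1/4+\|J\|/16\le1/2$. Thus $\mathbb E\|J(Y-p)\|^2\le\|J\|_F^2/2$ and $\mathbb E(\mathbf 1^\top(Y-p))^2\le N/2$.

*Second term.* We have $\mathbb E\|p-\bar p\|^2\le\mathbb E\|\zeta(X)-\zeta_0\mathbf 1\|^2/16=o(N)$.

*Third term.* More generally, let $\varphi$ be $1$-Lipschitz with $|\varphi|\le1$, and put $w_i:=(X_i-\pi)\varphi(h_i)$. Fix $\varepsilon\in(0,1)$. Let $\mathcal V$ be spanned by $\mathbf 1$ and the eigenvectors of $J$ whose eigenvalues exceed $\varepsilon$ in absolute value. Its dimension is $k\le1+\|J\|_F^2/\varepsilon^2=o(N)$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

The ball of radius $4\sqrt N$ in $\mathcal V$ has an $\varepsilon\sqrt N$-net $\mathcal G$ of size at most $(9/\varepsilon)^k$. Every possible value of $JY$ lies within $2\varepsilon\sqrt N$ of $\mathcal G$. The unit sphere of $\mathcal V$ has a $1/2$-net $\mathcal U$ of size at most $5^k$. Therefore
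$$\|\Pi w\|\le2\varepsilon\sqrt N+2\max_{g\in\mathcal G,\,u\in\mathcal U}\Big|\sum_iu_i(X_i-\pi)\,\varphi(\alpha_i+\zeta_0+g_i)\Big|.$$
Each sum is sub-Gaussian with variance proxy $1/4$. The maximum thus has second moment $O(k\log(45/\varepsilon))=o(N)$. Moreover,
$$\|Jw\|\le4\|\Pi w\|+\varepsilon\sqrt N,\qquad|\mathbf 1^\top w|\le\sqrt N\,\|\Pi w\|.$$
Since $\varepsilon$ is arbitrary,
$$\mathbb E\|Jw\|^2=o(N),\qquad\mathbb E|\mathbf 1^\top w|=o(N). \tag{S11}$$
Taking $\varphi=d$ completes part 1.

For part 2, note that
$$N\pi(1-\pi)\tau_E=\sum_i\mathbb E(X_i-\pi)p_i=\sum_i\mathbb E(X_i-\pi)\bar p_i+o(N).$$
Furthermore,
$$(X_i-\pi)\bar p_i=\pi(1-\pi)d(h_i)+(X_i-\pi)\big[f_\pi(h_i)+(1-2\pi)d(h_i)\big].$$
Applying (S11) with $\varphi=f_\pi$ and with $\varphi=d$ gives the claim. ∎
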